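# On Root-$n$ Consistency of the Overfitted MLE in Normal Mixtures and in Stochastic Differential Equations with Mixture Normal Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Maitra and Bhattacharya (2016) studied stochastic differential equations (SDEs) whose random effects follow a mixture of $M$ normal distributions with unknown means and variances. Their limit laws need a nonsingular information matrix, so $M$ must equal the true number of components $M_0$. For $M>M_0$, the known rates for the maximum likelihood estimator (MLE) are $n^{-1/8},n^{-1/12},\ldots$, up to logarithms, even when the mixture is observed directly.

In this article we prove that, at every fixed true mixture and for every $M>M_0$, the unpenalized MLE converges at the rate $n^{-1/2}$. Exactly one fitted component estimates each true component, and the remaining weights are $O_P(n^{-1/2})$. For ordinary normal mixtures, and for SDEs with nonrandom information, this holds on every compact parameter rectangle. For general SDEs it holds when the admissible variances are less than twice the largest true variance.

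Below this variance threshold we obtain the limit laws of the MLE and of the likelihood ratio statistic, for all $M$ and $M_0$. At or above it, the overfitted MLE of an ordinary normal mixture is asymptotically equivalent to the MLE that knows $M_0$. The slow rates are attained when a floor is imposed on the weights, and the test of homogeneity then has a $\chi^2_{2M-2}$ limit.

**Keywords:** *Finite mixture of normals; Heat polynomials; Likelihood ratio test; Maximum likelihood estimator; Overfitting; Random effects.*

## 1. Introduction

A population of continuously observed individuals may be described by the system
$$dX_i(t)=\{\phi_i b(X_i(t))+b_0(X_i(t))\}dt+\sigma(X_i(t))dW_i(t),\quad X_i(0)=x,\quad 0\le t\le T, \tag{1.1}$$
for $i=1,\ldots,n$. The functions $b,b_0,\sigma$ are known. The random effects $\phi_i$ are independent and identically distributed (iid), and independent of the independent Brownian motions $W_i$. Delattre et al. (2013) treated normal random effects, while Delattre et al. (2016) and Maitra and Bhattacharya (2016) treated normal mixtures. The sufficient statistics are
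$$U_i=\int_0^T\frac{b}{\sigma^2}(X_i(t))\{dX_i(t)-b_0(X_i(t))dt\},\qquad V_i=\int_0^T\frac{b^2}{\sigma^2}(X_i(t))dt .$$
We drop the index $i$ for a generic individual, and assume the following.

**(H1)** For each fixed value $\varphi$ of the effect, (1.1) has a unique solution law $P^\varphi$, under which $V<\infty$ almost surely, and $dP^\varphi/dP^0=\exp(\varphi U-\varphi^2V/2)$. Moreover, $P^0(V>0)>0$.

The first sentence is the usual setting of the above papers. The second only excludes data that carry no information.

Let $\gamma_\beta$ be the normal density with mean and variance $\beta=(\mu,v)$. A mixing measure $\nu=\sum_{j=1}^Ma_j\delta_{\beta_j}$ gives the effects the density $g_\nu=\sum_ja_j\gamma_{\beta_j}$. The likelihood of individual $i$ is then $\sum_ja_jf(X_i|\beta_j)$, where
$$f(X_i|\beta)=\int\gamma_\beta(\varphi)\exp(\varphi U_i-\varphi^2V_i/2)\,d\varphi .$$

We also treat the *direct model*, that is, the ordinary normal mixture, where $X_i=\phi_i$ and $f(X_i|\beta)=\gamma_\beta(X_i)$. If $b^2/\sigma^2$ is a positive constant, the $U_i/V$ are a sample from the direct model with all variances increased by $1/V$. Examples are geometric Brownian motion and the Ornstein–Uhlenbeck process with an additive effect.

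**(H2)** The $\beta_j$ range over $\Omega=[\underline\mu,\bar\mu]\times[\underline v,\bar v]$, with $\underline v>0$. The true measure $\nu_0=\sum_{k=1}^{M_0}a_{0k}\delta_{\beta_{0k}}$ has positive weights and distinct atoms in the interior of $\Omega$.

Throughout we assume (H2), and either (H1) or the direct model. We put $g_0=g_{\nu_0}$, $v_*=\max_kv_{0k}$ and $s=M-M_0\ge1$. We write $\hat\nu_n$ and $\hat\nu^0_n$ for any measurable MLEs with $M$ and $M_0$ components.

### 1.1 Need for a theory with superfluous components

Since $M_0$ is unknown, models with $M>M_0$ are fitted whenever orders are compared. Such a model can reproduce the truth by emptying its extra components, or by letting several components form a cluster around one true component. Clusters are estimated slowly (Chen, 1995; Heinrich and Kahn, 2018).

The difficulty is severe for normal components with unknown variances, because $\partial_v\gamma_\beta=\frac12\partial_\mu^2\gamma_\beta$. Ho and Nguyen (2016) obtained the rate $(\log n/n)^{1/(2\bar r)}$ for the MLE in the Wasserstein distance of order $\bar r$, using a floor on the weights for general $s$. The integer $\bar r$ is defined by a polynomial system, and Zhang and Zhang (2026) proved that $\bar r=2(s+1)$. Manole and Ho (2022) gave componentwise bounds for a penalized MLE. Minimax rates are studied in arXiv:2612.46005 and arXiv:2612.49006. These results do not say whether the MLE actually forms clusters. Le et al. (2026) derived weak limits for strongly identifiable families, a class that excludes ours.

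For the likelihood ratio, Dacunha-Castelle and Gassiat (1999) assume a linear independence of derivatives that fails here. The general theorem of Liu and Shao (2003) leaves the set of limiting scores to be identified. Explicit limits for unequal variances were found for tests in which a true component splits into at most two (Chen and Li, 2009; Chen et al., 2012; Kasahara and Shimotsu, 2015).

We show that the MLE empties its superfluous components. In the first Wasserstein distance, which corresponds to the metric of Chen (1995),
$$\mathcal W_1(\hat\nu_n,\nu_0)=O_P(n^{-1/2})\quad\text{for every }M>M_0 .$$
This pointwise rate was known for procedures that estimate the order (Heinrich and Kahn, 2018). Emptying was known for suitable priors in strongly identifiable models (Rousseau and Mengersen, 2011). Here it requires no order selection, penalty or prior.

The reason is geometric. One component can always be detached from a cluster along a curve that passes *through* the cluster, with positive weights on both sides. An optimal cluster must therefore satisfy one more stationarity equation than it has parameters, and in the Gaussian limit this has probability zero. The principle that a generic nearest point avoids a small exceptional set is familiar from low-rank approximation (Qi et al., 2020).

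Section 2 prepares the likelihood, and Section 3 determines the local geometry of the model. Sections 4 and 5 treat $\bar v<2v_*$ and $\bar v\ge2v_*$, leading to Theorems 8, 10 and 11. Section 6 treats a floor on the weights, and Section 7 concludes. Three lemmas are proved in the supplementary Sections S-1 to S-3.

The symbols $\stackrel{P}{\to}$ and $\stackrel{\mathcal L}{\to}$ denote convergence in probability and in law under $\nu_0$. Positive constants $c,C$ may change from line to line.

## 2. Likelihood with respect to an overfitted normal mixture

Define the random functions
$$Y_i(\beta)=\frac{f(X_i|\beta)}{\sum_ka_{0k}f(X_i|\beta_{0k})}=E\left[\frac{\gamma_\beta(\phi_i)}{g_0(\phi_i)}\,\Big|\,X_i\right],\qquad\beta\in\Omega .$$
We regard measures as linear functionals. Thus $EY(\beta)=1$ and $\nu_0(Y)=1$. For a finite positive measure $\nu$ put
$$\ell_n(\nu)=\sum_{i=1}^n\log\nu(Y_i)-n\{\nu(1)-1\}.$$
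This function is concave and vanishes at $\nu_0$. Along each ray it is largest at total mass one. Hence $\hat\nu_n$ maximizes $\ell_n$ over all positive measures with at most $M$ atoms, and competitors need not be normalized. The likelihood ratio statistic is
$$LR_n=2\{\ell_n(\hat\nu_n)-\ell_n(\hat\nu_n^0)\}.$$

Let $\mathcal H$ be the Hilbert space of solutions of $\partial_vR=\frac12\partial_\mu^2R$ in the $L^2$ Sobolev space of order $2M+10$ on $\Omega$. It embeds in $C^{2M+8}(\Omega)$ and contains the $Y_i$ and the constants. Limits of functionals are taken in the norm of its dual $\mathcal H^*$.

We have $\|\gamma_\cdot(\varphi)\|_{\mathcal H}\le C\exp\{C|\varphi|-\varphi^2/(2\bar v)\}$ and $\log g_0(\varphi)=-\varphi^2/(2v_*)+O(1+|\varphi|)$. Jensen's inequality therefore gives, for $q\ge1$,
$$E\|Y\|_{\mathcal H}^q<\infty\quad\text{whenever}\quad q(1-v_*/\bar v)<1. \tag{2.1}$$

A *jet* is a finite linear combination of the functionals $R\mapsto\partial_\mu^mR(\beta)$, over distinct pairs $(m,\beta)$ with $m\le2M+7$. For a jet $u$ put $g_u(\varphi)=u(\gamma_\cdot(\varphi))$. The next lemma is proved in Section S-1.

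**Lemma 1.** *If a jet $u$ has a nonzero coefficient, then $g_u\not\equiv0$, and $u(Y)$ is not almost surely zero.*

In particular $\nu_0$ is identifiable. Compactness, continuity and (2.1) with $q=1$ verify the conditions of Wald's theorem (van der Vaart, 1998, Theorem 5.14). So every MLE in this article converges weakly to $\nu_0$, in probability.

## 3. Local geometry of the overfitted model

This section is deterministic. Define the heat polynomials by
$$e^{\mu t+vt^2/2}=\sum_{m\ge0}H_m(\mu,v)\,t^m/m!,\qquad(\mu,v)\in\mathbb R^2 .$$
They satisfy $H_m(t\mu,t^2v)=t^mH_m(\mu,v)$, and $H_m(x,-1)=He_m(x)$ is the Hermite polynomial. For $z=(\mu,v)$ put $[z]=|\mu|+|v|^{1/2}$.

At an interior point $\zeta$ of $\Omega$ let
$$e_m(R)=\partial_\mu^mR(\zeta)/m!,\qquad E_r(\zeta)=\operatorname{span}(e_0,\ldots,e_{2r}).$$
Taylor's formula and the heat equation give
$$\delta_{\zeta+z}=\sum_{m\le q}H_m(z)e_m+O([z]^{q+1}),\qquad q\le2M+7. \tag{3.1}$$

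### 3.1 Detaching one component from a cluster

**Lemma 2.** *Let $2\le r\le M$ and $u=\sum_{m\le2r}c_me_m$, with $c_{2r}\ne0$. Put $d=c_3e_5+c_4e_6$ if $r=2$ and $c_4>0$, and $d=e_{2r+1}$ otherwise. For all small $t\ne0$, of either sign, there are $w_t>0$, $z_t\ne0$ and $u_t\in E_{r-1}(\zeta)+w_t\delta_{\zeta+z_t}$ such that, as $t\to0$, we have $z_t\to0$ and*
$$u_t=u+t(\lambda d+d')+O(t^2),$$
*for some $\lambda\ne0$ and $d'\in E_r(\zeta)$.*

**Proof.** Put $\alpha=c_{2r-1}/c_{2r}$ and
$$u_t=\sum_{m\le2r-2}c_me_m+w_t\Big\{\delta_{\zeta+z_t}-\sum_{m\le2r-2}H_m(z_t)e_m\Big\}.$$

If $r=2$ and $c_4>0$, take $z_t=(\alpha t,t)$ and $w_t=c_4/(3t^2)$. At $z_t$, up to terms $O(t^4)$,
$$H_3=3\alpha t^2+\alpha^3t^3,\quad H_4=3t^2+6\alpha^2t^3,\quad H_5=15\alpha t^3,\quad H_6=15t^3,\quad H_7=0 .$$
Since $[z_t]^8=O(t^4)$, (3.1) with $q=7$ gives the assertion with $\lambda=5$.

In the other cases consider the $r-1$ positive roots $x$ of $He_{2r-1}$. At such a root the Hermite recurrences give
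$$He_{2r}(x)=-He_{2r-1}'(x),\qquad He_{2r+1}(x)=xHe_{2r}(x).$$
So $He_{2r}$ is negative at the largest root and alternates in sign along the roots. We may therefore choose $x>0$ such that $He_{2r}(x)$ has the sign of $c_{2r}$. Take
$$z_t=(t(x-\alpha t),-t^2),\qquad w_t=\frac{c_{2r}}{t^{2r}He_{2r}(x)} .$$
Then $w_tH_m(z_t)=c_{2r}t^{m-2r}He_m(x-\alpha t)/He_{2r}(x)$. For $m=2r-1$ and $m=2r$, this is a polynomial in $t$ with constant term $c_m$. For $m=2r+1$ it equals $c_{2r}xt+O(t^2)$. Now (3.1) with $q=2r+1$ gives the assertion with $\lambda=c_{2r}x$. ∎

The condition $c_{2r}\ne0$ defines a dense subset of $E_r(\zeta)$. Iterating Lemma 2 gives
$$E_r(\zeta)\subset\text{closure of }\Big\{u+\sum_{l=1}^{r-1}w_l\delta_{\beta_l}:\ u\in E_1(\zeta),\ w_l\ge0,\ \beta_l\in\Omega\Big\}. \tag{3.2}$$
Also $(\delta_{\zeta+t(c_1,c_2)}-\delta_\zeta)/t\to c_1e_1+c_2e_2$. Hence every element of $E_r(\zeta)$ is a limit of linear combinations of $r+1$ point masses.

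### 3.2 A moment inequality without a floor on the weights

We use the following known result.

**Lemma 3** (Kalai et al., 2010). *A nontrivial linear combination of $l+1$ normal densities with distinct variances has at most $2l$ real zeros.*

Strict signs at finitely many points survive small perturbations. So any pointwise limit of linear combinations of $l+1$ normal densities, with arbitrary variances, has at most $2l$ sign changes.

For weights bounded below, the next lemma amounts to the moment rigidity of Zhang and Zhang (2026). We need it uniformly over all weights.

**Lemma 4.** *For $1\le r\le M$ there is $C$ such that, for all $a_j\ge0$ and $[z_j]\le1$,*
$$\sum_{j=1}^ra_j[z_j]^{2r}\le C\max_{1\le m\le2r}\Big|\sum_{j=1}^ra_jH_m(z_j)\Big| .$$

**Proof.** We use induction on $r$. Suppose that, along a sequence of configurations, the maximum on the right divided by the left side tends to zero. Let $j=1$ give the largest term on the left. Divide all weights by $a_1$, and apply $(\mu,v)\mapsto(\mu/[z_1],v/[z_1]^2)$ to all points. Since $[z_1]\le1$ before rescaling, the new configurations satisfy
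$$a_1=[z_1]=1,\qquad a_j[z_j]^{2r}\le1,\qquad\sum_ja_jH_m(z_j)\to0\quad(1\le m\le2r).$$
Along a subsequence the indices fall into three groups:

1. $r_1$ indices with $z_j\to0$;
2. $r_2\ge1$ indices with $z_j\to z_j^*\ne0$ and $a_j\to a_j^*\in[0,\infty)$;
3. the remaining indices, with $[z_j]\to\infty$.

Put $l=r_1+r_2$ and let $1\le m\le2l$. If the third group is nonempty, then $m<2r$, so its contribution to the $m$th sum tends to zero. The contribution of the second group converges. Hence that of the first converges too, say to $c_m$.

If $r_1\ge1$, the induction hypothesis shows that $\sum a_j[z_j]^{2r_1}$ over the first group is bounded. Therefore $c_m=0$ for $m>2r_1$, which is also true if $r_1=0$. With $c_0=-\sum a_j^*$ we obtain
$$c_m+\sum a_j^*H_m(z_j^*)=0,\qquad0\le m\le2l. \tag{3.3}$$

Take $\zeta=(0,\tau)$, with $\tau>0$ so large that all $\zeta+z_j^*$ have positive variance, and put
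$$g=\sum_{m\le2r_1}\frac{c_m}{m!}\partial_\mu^m\gamma_\zeta+\sum a_j^*\gamma_{\zeta+z_j^*}.$$
By Lemma 1, applied on a rectangle containing these points, $g\not\equiv0$. We have $\int H_m(\varphi,-\tau)\gamma_{\zeta+z}(\varphi)d\varphi=H_m(z)$. So (3.3) says that $g$ is orthogonal to all polynomials of degree at most $2l$, and $g$ has at least $2l+1$ sign changes.

By the end of Section 3.1, however, $g$ is a pointwise limit of combinations of $r_1+1+r_2=l+1$ normal densities. This contradicts Lemma 3. ∎

### 3.3 The tangent cone

Write $e_{km}$ for $e_m$ at $\zeta=\beta_{0k}$. Let $\mathcal C$ be the cone of jets
$$u=\sum_{k=1}^{M_0}\sum_{m=0}^{2r_k}c_{km}e_{km}+\sum_{l=1}^qw_l\delta_{\beta_l},\qquad r_k\ge1,\quad\sum_kr_k+q\le M. \tag{3.4}$$
Here the $c_{km}$ are real, the $w_l$ are positive, and the $\beta_l\in\Omega$ differ from each other and from the true atoms. Put $\mathcal T=\sum_kE_1(\beta_{0k})$.

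Consider positive measures $\nu_n=\sum_{j\le M}a_{jn}\delta_{\beta_{jn}}$ that converge weakly to $\nu_0$, with $\beta_{jn}\to\beta_j$ for each $j$. Let $I_k=\{j:\beta_j=\beta_{0k}\}$ and $r_k=|I_k|\ge1$, and let $I_0$ contain the other indices. Define
$$c_{kmn}=\sum_{j\in I_k}a_{jn}H_m(\beta_{jn}-\beta_{0k})-a_{0k}1_{\{m=0\}},\qquad\rho_n=\sum_k\sum_{m\le2r_k}|c_{kmn}|+\sum_{j\in I_0}a_{jn}.$$
Then $\rho_n\to0$. Lemma 4 gives $\sum_{j\in I_k}a_{jn}[\beta_{jn}-\beta_{0k}]^{2r_k+1}=o(\rho_n)$. By (3.1),
$$\nu_n-\nu_0=\sum_k\sum_{m\le2r_k}c_{kmn}e_{km}+\sum_{j\in I_0}a_{jn}\delta_{\beta_j}+o(\rho_n). \tag{3.5}$$
If $\rho_n=0$ for a large $n$, then $\nu_n=\nu_0$. Otherwise, divide by $\rho_n$ and extract convergent coefficients. The limit is nonzero, because positive weights at a common point cannot cancel. We have proved the following.

**Lemma 5.** *Along a subsequence, $\nu_n-\nu_0=\rho_nu_n$ with $u_n\to u\in\mathcal C\setminus\{0\}$.*

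## 4. Root-$n$ consistency and limit law of the MLE for a narrow range of variances

In this section we assume

**(H3)** $\bar v<2v_*$.

### 4.1 Reduction to a Gaussian problem

The reduction follows the tangent cone method of Chernoff (1954). By (2.1), $E\|Y\|^2_{\mathcal H}<\infty$. Hence $G_n=n^{-1/2}\sum_i(Y_i-1)$ converges in law in $\mathcal H$ to a centred Gaussian element $G$. Also $n^{-1/2}\max_i\|Y_i\|_{\mathcal H}\stackrel P\to0$, and the empirical second moment operator of the $Y_i$ converges in norm. By Lemma 1, $\langle u,u'\rangle=E[u(Y)u'(Y)]$ is an inner product on jets.

By Skorokhod's representation, with a separate sample for each $n$, we may assume that these limits and the consistency of the MLEs hold almost surely. We then argue along a fixed outcome. Expanding the logarithm shows that $u_n\to u$ implies
$$\ell_n(\nu_0+n^{-1/2}u_n)\to Q(u):=u(G)-\tfrac12\langle u,u\rangle. \tag{4.1}$$

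From any subsequence extract one along which the atoms converge and $\hat\nu_n-\nu_0=\rho_nu_n$, as in Lemma 5. Suppose that $\sqrt n\rho_n\to\infty$. Concavity gives $\ell_n(\nu_0+Kn^{-1/2}u_n)\ge0$ for each $K>0$ and all large $n$. So $Q(Ku)\ge0$ for every $K>0$, which is impossible since $u\ne0$. Thus $\sqrt n(\hat\nu_n-\nu_0)$ is relatively compact, and its limit points lie in $\mathcal C$.

Conversely, every jet in $\mathcal T+\sum_{l\le s}w_l\delta_{\beta_l}$, with $w_l\ge0$, is a limit of $\sqrt n(\nu_n-\nu_0)$ for measures $\nu_n$ with at most $M$ atoms. To see this, move the true parameters by $O(n^{-1/2})$ and add the masses $w_l/\sqrt n$. By (3.2) these jets are dense in $\mathcal C$. Hence (4.1) shows that *every limit point of $\sqrt n(\hat\nu_n-\nu_0)$ maximizes $Q$ over $\mathcal C$.*

The same argument applies to $\hat\nu_n^0$, with $\mathcal T$ in place of $\mathcal C$.

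### 4.2 Verification that the Gaussian maximizer has no cluster

We need two known results.

**Lemma 6** (Kim and Pollard, 1990, Lemma 2.6). *Consider a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have positive variance. Almost surely it attains its supremum at no more than one point.*

**Lemma 7** (Bulinskaya's lemma; Azaïs and Wschebor, 2009, Proposition 6.11). *Consider a random map with $C^1$ paths from an open subset of $\mathbb R^p$ to $\mathbb R^{p+1}$. If its values have densities that are bounded, locally uniformly in the index, then almost surely it has no zero.*

Since $\nu_0(G)=0$ and $\langle u,\nu_0\rangle=u(1)$, we have
$$Q(u+t\nu_0)=Q(u)-tu(1)-t^2/2 .$$
The cone $\mathcal C$ is invariant under these shifts, so a maximizer satisfies $u(1)=0$. For jets of mass zero, $\operatorname{Var}u(G)=\langle u,u\rangle$. By Lemmas 1 and 6, the maximizer $\hat u$ is almost surely unique.

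Let $\xi$ be an independent standard normal variable, and put $\tilde G=G+\xi$ and $\tilde u=\hat u+\xi\nu_0$. Then $\operatorname{Cov}(u(\tilde G),u'(\tilde G))=\langle u,u'\rangle$ for all jets. The derivative of $Q$ at $\hat u$ in a direction $d$ vanishes exactly when
$$d(\tilde G)-\langle\tilde u,d\rangle=0. \tag{4.2}$$

Write $\tilde u$ in the form (3.4). Increasing $r_1$ if necessary, we may take $\sum_kr_k+q=M$. Each $\beta_l$ lies in the interior of $\Omega$, in an open edge, or at a vertex. There are finitely many choices of these faces and of the integers $r_k,q$, so we fix one choice.

The jet is then described by $p$ real parameters in an open set: the $c_{km}$, the $w_l$, and the free coordinates of the $\beta_l$. Its $p$ partial derivatives are the $e_{km}$, the $\delta_{\beta_l}$, and some of the jets $w_l\partial_\mu\delta_{\beta_l}$ and $\frac12w_l\partial^2_\mu\delta_{\beta_l}$. They are linearly independent, and (4.2) holds for each of them.

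Suppose that $r_k\ge2$ for some $k$. There are two cases.

*Case 1: $c_{k,2r_k}=0$.* Then the $p$ equations have a solution with only $p-1$ free parameters.

*Case 2: $c_{k,2r_k}\ne0$.* Apply Lemma 2 to the part of $\hat u$ at $\beta_{0k}$. This lowers $r_k$ by one and raises $q$ by one, so the resulting curve stays in $\mathcal C$ for both signs of $t$. Optimality gives (4.2) for $\lambda d+d'$, and hence for the direction $d$ of Lemma 2. This direction has order greater than $2r_k$ at $\beta_{0k}$, so it is independent of the previous $p$ directions. For each sign of $c_{k,2r_k}$ it depends smoothly on the parameters. Thus $p+1$ equations have a solution with $p$ free parameters.

In both cases, regard the left sides of (4.2) as a random function of the free parameters. It is a $C^1$ Gaussian field. Its covariance is the Gram matrix of the directions, which is continuous and positive definite. By Lemma 7, each case has probability zero.

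Consequently, almost surely, *all $r_k$ equal one and $q=s$.*

### 4.3 The limit law

The jet $\hat u$ has $s$ distinct atoms besides the true ones. By (3.5), along any subsequence on which the fitted components converge, each of these $s$ points is the limit of a fitted component. So is each of the $M_0$ true atoms. There are only $M$ components, so each point is the limit of exactly one. The coefficients in (3.5), multiplied by $\sqrt n$, converge to those of $\hat u$.

To express the limit, define
$$S=\big(Y(\beta_{0k}),\ a_{0k}\partial_\mu Y(\beta_{0k}),\ a_{0k}\partial_vY(\beta_{0k})\big)_{k\le M_0},\qquad\mathcal I=E[SS^T],$$
$$B(\beta)=\mathcal I^{-1}E[SY(\beta)],\qquad\tilde Y(\beta)=Y(\beta)-B(\beta)^TS .$$
Let $Z$ be the centred Gaussian field with covariance $\mathcal K(\beta,\beta')=E[\tilde Y(\beta)\tilde Y(\beta')]$. Let $N$ be an independent centred normal vector with covariance $\mathcal I^{-1}\operatorname{Cov}(S)\mathcal I^{-1}$. For $\eta=\sum_{l\le s}w_l\delta_{\beta_l}$ put
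$$\mathcal Q(\eta)=2\sum_lw_lZ(\beta_l)-\sum_{l,l'}w_lw_{l'}\mathcal K(\beta_l,\beta_{l'}).$$

The span of $S$ contains the constants, so $\tilde Y$ is centred and uncorrelated with $S$. Hence $Z$ and $\mathcal IN$ can be realized as the linear images of $G$ corresponding to $\tilde Y$ and $S$. If $u(Y)=\tau^TS+\eta(Y)$ and $\tau'=\tau+\int B\,d\eta$, then
$$2Q(u)=2\tau'^T\mathcal IN-\tau'^T\mathcal I\tau'+\mathcal Q(\eta).$$
This is maximized at $\tau'=N$.

Let $\vartheta_0=(a_{0k},\mu_{0k},v_{0k})_{k\le M_0}$. Label the components of $\hat\nu_n$ so that the $M_0$ heaviest come first, in the order that brings their parameter vector $\hat\vartheta_n$ closest to $\vartheta_0$. Define $\hat\vartheta_n^0$ from $\hat\nu_n^0$ in the same way. We have arrived at the following theorem.

**Theorem 8.** *Assume (H2), (H3), and either (H1) or the direct model. Almost surely, $\mathcal Q$ has a unique maximizer $\hat\eta$ among positive measures on $\Omega\setminus\{\beta_{01},\ldots,\beta_{0M_0}\}$ with at most $s$ atoms, and $\hat\eta$ has exactly $s$ atoms. Jointly,*
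$$\sqrt n\sum_{j>M_0}\hat a_j\delta_{\hat\beta_j}\stackrel{\mathcal L}\to\hat\eta,\qquad\sqrt n(\hat\vartheta_n-\vartheta_0)\stackrel{\mathcal L}\to N-\int B\,d\hat\eta,$$
$$\sqrt n(\hat\vartheta^0_n-\vartheta_0)\stackrel{\mathcal L}\to N,\qquad LR_n\stackrel{\mathcal L}\to\mathcal Q(\hat\eta).$$

**Remark.** A model with fewer than $M_0$ components loses an amount of order $n$ in log-likelihood. So under these assumptions the Bayes information criterion used by Delattre et al. (2016) is consistent over any finite range of orders containing $M_0$.

## 5. Root-$n$ consistency and asymptotic normality of the MLE for a wide range of variances

We now consider the direct model with $\bar v\ge2v_*$, where some $Y(\beta)$ have infinite variance. The following lemma, proved in Section S-2, replaces the central limit theorem at those points.

**Lemma 9.** *For each $\epsilon>0$, the following sequence is bounded above in probability:*
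$$\Lambda_n(\epsilon)=\sup_{\beta\in\Omega}\Big\{\sum_{i=1}^n\log\big(1+\epsilon n^{-1/2}Y_i(\beta)\big)-\epsilon\sqrt n\Big\}.$$

We also use a standard rate. If a class of densities has Hellinger bracketing numbers polynomial in the inverse radius, the squared Hellinger error of its MLE is $O_P(\log n/n)$ (van de Geer, 2000, Theorem 7.4). This applies here, because $g_\nu$ is Lipschitz in a bounded finite-dimensional parameter, with an integrable Lipschitz constant.

### 5.1 Preliminaries

For $v_*<\kappa\le\bar v$, let $\mathcal H_\kappa$ be the space $\mathcal H$ built on $\Omega\cap\{v\le\kappa\}$. Put $F_\kappa(X_i)=\|Y_i\|_{\mathcal H_\kappa}$ and $\pi(\kappa)=1-v_*/\kappa$. By (2.1), $F_\kappa\in L^q$ when $q\pi(\kappa)<1$. For $\kappa<2v_*$ the expansion (4.1) holds in $\mathcal H_\kappa$, with one field $G$ defined on $\Omega\cap\{v<2v_*\}$.

As in Hartigan (1985), one spare component has unbounded value:
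$$\sup\{Q(w\delta_\beta):w\ge0,\ \beta\in\Omega,\ v<2v_*\}=\infty\quad\text{almost surely}. \tag{5.1}$$
To prove this, let $\mu_*$ be the largest mean among the true components with variance $v_*$. Then $g_0\asymp\gamma_{(\mu_*,v_*)}$ on $[0,\infty)$. For $\beta_j=(\mu_*,2v_*-1/j)$, Fatou's lemma gives $EY(\beta_j)^2\to\infty$. On the other hand, $E[Y(\beta_l)Y(\beta_j)]$ stays bounded for fixed $l$, by Hölder's inequality.

So among the variables $Z_j=G(\beta_j)/\{EY(\beta_j)^2\}^{1/2}$ we can select arbitrarily many with covariance arbitrarily close to the identity. Hence $\sup_jZ_j=\infty$ almost surely. Since $\max_{w\ge0}Q(w\delta_{\beta_j})=(Z_j)_+^2/2$, (5.1) follows.

It suffices to prove our conclusions along a further subsequence of any given subsequence. By tightness and Skorokhod's representation, we may assume that the following hold almost surely:

- the MLEs are consistent, and $\|\sqrt{g_{\hat\nu_n}}-\sqrt{g_0}\|_2\le n^{-1/2+o(1)}$;
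- (4.1) holds for every $\kappa<2v_*$;
- $\Lambda_n(\epsilon)$ is bounded above for every rational $\epsilon>0$;
- the empirical distribution converges weakly;
- the law of large numbers holds for $F_\kappa^q$ and $F_\kappa F_{\kappa'}1_{\{|X|>A\}}$ whenever they are integrable, with all parameters in a countable dense set containing $\bar v$.

Fix such an outcome, satisfying also (5.1). From any subsequence extract one along which each $\hat\beta_j$ converges and each $\sqrt n\hat a_j$ converges in $[0,\infty]$. Call component $j$ *light* if $\sqrt n\hat a_j\to0$. Write $\hat\nu_n=\nu_n+\eta_n$, where $\eta_n$ consists of the light components and $\nu_n$ has $M'\ge M_0$ components. We shall show that $M'=M_0$.

### 5.2 Verification that all superfluous components are light

**Step 1.** *Components with limiting variance above $2v_*$ are light, and for every $\kappa<2v_*$,*
$$\sum_iF_\kappa(X_i)\min\{1,\eta_n(Y_i)\}=o(\sqrt n). \tag{5.2}$$

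We treat one component at a time, and write $v'$ for its limiting variance. Suppose first that it is light and $v'\le2v_*$. As $\pi(\kappa)<1/2$, we can choose $\kappa'$ with $\hat v_j\le\kappa'$ eventually and $\pi(\kappa)+\pi(\kappa')<1$. Then $F_\kappa F_{\kappa'}$ is integrable, and the contribution to (5.2) is $O(n\hat a_j)=o(\sqrt n)$.

Now let $v'>2v_*$. The half-line beyond $\max_k\mu_{0k}+\sqrt{2v_*\log n}$ has true probability at most $1/n$. By the Hellinger bound, its fitted probability is at most $n^{-1+o(1)}$. Under $\gamma_{\hat\beta_j}$ it has probability $n^{-v_*/v'+o(1)}$. Hence
$$\hat a_j\le n^{-\pi(v')+o(1)}.$$
Since $\pi(v')>1/2$, the component is light.

Choose $q>2$, with conjugate exponent $q'$, such that $q\pi(\kappa)<1<q'\pi(v')$. For $1<t<1/\pi(v')$,
$$\sum_i\min\{1,\hat a_jY_i(\hat\beta_j)\}^{q'}\le\hat a_j^t\sum_iY_i(\hat\beta_j)^t\le n^{1-t\pi(v')+o(1)}.$$
Letting $t\uparrow1/\pi(v')$ shows that the left side is at most $n^{o(1)}$. By Hölder's inequality, the contribution to (5.2) is at most $n^{1/q+o(1)}=o(\sqrt n)$.

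**Step 2.** *With $\rho_n$ and $u\ne0$ given by Lemma 5 for $\nu_n$, eventually*
$$\ell_n(\nu_n)\le C\sqrt n\rho_n-cn\rho_n^2. \tag{5.3}$$

Let $J$ index the components of $\nu_n$ with limiting variance exactly $2v_*$. For a rational $\epsilon>0$, eventually $\epsilon/\sqrt n\le\hat a_j\le\rho_n$ for all $j\in J$. The other components form a measure $\nu_n'$ supported in $\{v\le\kappa\}$ for some $\kappa<2v_*$. By (3.5), $\nu_n'-\nu_0=O(\rho_n)$ in $\mathcal H_\kappa^*$. Put
$$x_i=\nu_n'(Y_i)-1,\qquad y_i=\sum_{j\in J}\hat a_jY_i(\hat\beta_j).$$
Then $|x_i|\le C\rho_nF_\kappa(X_i)$ and $y_i\le C\rho_nF_{\kappa'}(X_i)$, with $F_\kappa F_{\kappa'}$ integrable as in Step 1.

Fix $A>0$. For large $n$, we have $\log(1+x_i+y_i)\le x_i+y_i-(x_i+y_i)^2/4$ when $|X_i|\le A$. When $|X_i|>A$ we use
$$\log(1+x_i+y_i)\le\log(1+y_i)+\frac{x_i}{1+y_i}\le x_i+|x_i|y_i+\sum_{j\in J}\log\{1+\hat a_jY_i(\hat\beta_j)\}.$$
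Summing over $i$ gives
$$\ell_n(\nu_n)\le\sqrt n(\nu_n'-\nu_0)(G_n)+\sum_{j\in J}\Gamma_j(\hat a_j)+\sum_{|X_i|>A}|x_i|y_i-\frac14\sum_{|X_i|\le A}(x_i+y_i)^2,$$
where
$$\Gamma_j(a)=\sum_{|X_i|\le A}aY_i(\hat\beta_j)+\sum_{|X_i|>A}\log\{1+aY_i(\hat\beta_j)\}-na .$$

The first term is $O(\sqrt n\rho_n)$. The function $\Gamma_j$ is concave and vanishes at zero. Moreover $\Gamma_j(\epsilon/\sqrt n)\le\Lambda_n(\epsilon)+O(1)$, since $Y$ is uniformly bounded on $\{|X|\le A\}$. Thus
$$\Gamma_j(\hat a_j)\le\frac{\sqrt n\hat a_j}{\epsilon}\,\Gamma_j(\epsilon/\sqrt n)\le C\sqrt n\rho_n .$$
The last two sums together are at most
$$n\rho_n^2\Big\{C'E[F_\kappa F_{\kappa'}1_{\{|X|>A\}}]-\frac14\int_{-A}^A\frac{g_u^2}{g_0}+o(1)\Big\},$$
with $C'$ independent of $A$. By Lemma 1, the expression in braces has a negative limit when $A$ is large. This proves (5.3).

We also have $g_{\nu_n}-g_0=\rho_n\{g_u+o(1)\}$ in $L^1$. The Hellinger bound and $\eta_n(1)=o(n^{-1/2})$ therefore give $\rho_n\le n^{-1/2+o(1)}$. As $\max_iF_\kappa(X_i)=O(n^{1/q})$ for some $q>2$, it follows that $\max_i|x_i|\to0$.

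**Step 3.** We use the identity
$$\log(1+x+y)=\log(1+x)+\log(1+y)+\log\Big(1-\frac x{1+x}\,\frac y{1+y}\Big),\qquad y\ge0 .$$
The last term is at most $2\max(-x,0)\min(1,y)$ when $x\ge-1/2$. It is $O(|x|\min(1,y))$ when $|x|\le1/2$.

Take $y=\eta_n(Y_i)$. With $x=\nu_n(Y_i)-1\ge x_i$, (5.2) gives
$$\ell_n(\hat\nu_n)\le\ell_n(\nu_0+\eta_n)+\ell_n(\nu_n)+o(\sqrt n\rho_n).$$
Next let $\tilde\nu_n$ have at most $M'$ atoms, with $\sqrt n(\tilde\nu_n-\nu_0)\to\tilde u$ in $\mathcal H_\kappa^*$ for some $\kappa<2v_*$. Then (5.2) and (4.1) give
$$\ell_n(\tilde\nu_n+\eta_n)=\ell_n(\nu_0+\eta_n)+Q(\tilde u)+o(1).$$
The measure $\tilde\nu_n+\eta_n$ has at most $M$ atoms, so optimality of $\hat\nu_n$ implies
$$Q(\tilde u)\le\ell_n(\nu_n)+o(\sqrt n\rho_n)+o(1). \tag{5.4}$$

By (5.3), the upper limit of the right side is bounded by a constant that does not depend on $\tilde u$. If $M'>M_0$, every $\tilde u=w\delta_\beta$ in (5.1) is admissible, which is a contradiction. So $M'=M_0$, and the components of $\nu_n$ converge to the true atoms.

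Taking $\tilde u=0$ in (5.4) and using (5.3) shows that $\sqrt n\rho_n$ is bounded. By Lemma 5, (4.1) and (5.4), every limit point of $\sqrt n(\nu_n-\nu_0)$ maximizes $Q$ over $\mathcal T$. This maximizer is unique, and is also the limit of $\sqrt n(\hat\nu_n^0-\nu_0)$. Finally, (4.1) and (5.1) give $\ell_n(\hat\nu_n)\to\infty$. We have proved the following.

**Theorem 10.** *Assume (H2), the direct model and $\bar v\ge2v_*$. For every $M>M_0$,*
$$\sqrt n\sum_{j>M_0}\hat a_j\stackrel P\to0,\qquad\sqrt n(\hat\vartheta_n-\hat\vartheta_n^0)\stackrel P\to0,\qquad\sqrt n(\hat\vartheta_n-\vartheta_0)\stackrel{\mathcal L}\to N,\qquad LR_n\stackrel P\to\infty .$$

Since $\Omega$ is bounded, $\mathcal W_1(\hat\nu_n,\nu_0)\le C|\hat\vartheta_n-\vartheta_0|$. Theorems 8 and 10 together give our main conclusion.

**Theorem 11.** *Assume (H2) and let $M>M_0$. Then*
$$\mathcal W_1(\hat\nu_n,\nu_0)=O_P(n^{-1/2})$$
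*in each of the following settings:*

1. *the direct model;*
2. *the model (1.1) under (H1), with $b^2/\sigma^2$ constant;*
3. *the model (1.1) under (H1) and (H3).*

## 6. Asymptotics when the weights are bounded away from zero

Maitra and Bhattacharya (2016) impose a floor on the weights when they treat an unknown number of components. Such a floor does not separate an overfitted model from the truth, since true components can be duplicated. We now determine its effect on the MLE.

Fix $0<\epsilon<\min_ka_{0k}/M$. Let $\hat\nu_n^\epsilon$ be the MLE subject to $a_j\ge\epsilon$ for all $j$, and put $LR_n^\epsilon=2\{\ell_n(\hat\nu_n^\epsilon)-\ell_n(\hat\nu_n^0)\}$. By consistency all fitted components approach true atoms. We may therefore shrink $\Omega$ so that (H3) holds.

For positive integers $\mathbf r=(r_1,\ldots,r_{M_0})$ with sum $M$, put $L_{\mathbf r}=\sum_kE_{r_k}(\beta_{0k})$. The argument of Section 4.1 applies with $I_0$ empty. It shows that $\sqrt n(\hat\nu_n^\epsilon-\nu_0)$ is relatively compact, with limit points in $\bigcup_{\mathbf r}L_{\mathbf r}$. For the converse we need the following lemma, proved in Section S-3.

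**Lemma 12.** *For $r\le M$, the map $(z_1,\ldots,z_r)\mapsto(h_m)_{1\le m\le 2r}$, where $h_m=\sum_jH_m(z_j)$, sends $\mathbb R^{2r}$ onto $\mathbb R^{2r}$. Moreover, $\max_j[z_j]\le C\max_m|h_m|^{1/m}$.*

Given $u=\sum c_{km}e_{km}\in L_{\mathbf r}$, place $r_k$ components at points $\beta_{0k}+z_j$, each of weight $a=(a_{0k}+c_{k0}/\sqrt n)/r_k$. Use Lemma 12 to choose $z_j\to0$ with
$$a\sum_jH_m(z_j)=c_{km}/\sqrt n,\qquad1\le m\le2r_k .$$
By (3.5), the resulting measure $\nu_n$ satisfies $\sqrt n(\nu_n-\nu_0)\to u$. After normalization it respects the floor. Hence $\sqrt n(\hat\nu_n^\epsilon-\nu_0)$ converges to the maximizer of $Q$ over $\bigcup_{\mathbf r}L_{\mathbf r}$, which is unique by Lemma 6.

Up to a multiple of $\nu_0$, the maximizer over $L_{\mathbf r}$ is the orthogonal projection of the isonormal process $u\mapsto u(\tilde G)$ on $L_{\mathbf r}$. This has three consequences.

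First, $\dim L_{\mathbf r}-\dim\mathcal T=2s$, so
$$\Xi_{\mathbf r}=2\max_{L_{\mathbf r}}Q-2\max_{\mathcal T}Q$$
has the $\chi^2_{2s}$ distribution.

Second, all the top coefficients $c_{k,2r_k}$ of the projection are almost surely nonzero. So the overall maximizer lies in just one of the spaces, say $L_{\hat{\mathbf r}}$, and the cluster at $\beta_{0k}$ eventually has $\hat r_k$ members. By Lemma 4,
$$c\,|c_{k,2\hat r_k,n}|\le\sum_{j\in I_k}\hat a_j[\hat\beta_j-\beta_{0k}]^{2\hat r_k}\le C\max_{m\le2\hat r_k}|c_{kmn}| ,$$
and both ends have exact order $n^{-1/2}$.

Third, the projection on $\sum_{\mathbf r}L_{\mathbf r}$ has full support. The allocation $\mathbf r$ wins near any point that lies in $L_{\mathbf r}$ alone, so it wins with positive probability.

These facts give the following theorem.

**Theorem 13.** *Assume (H2), and either (H1) or the direct model.*

1. *$LR_n^\epsilon\stackrel{\mathcal L}\to\max_{\mathbf r}\Xi_{\mathbf r}$. In particular, if $M_0=1$, then $LR_n^\epsilon\stackrel{\mathcal L}\to\chi^2_{2M-2}$.*
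2. *Assign each fitted component to its nearest true atom. The cluster sizes $(r_{1n},\ldots,r_{M_0n})$ converge in law to $\hat{\mathbf r}$, which takes every possible value with positive probability.*
3. *For each cluster $k$, the variable $n^{1/(4r_{kn})}\max_j[\hat\beta_j-\beta_{0k}]$, with the maximum over that cluster, is bounded away from zero and infinity in probability.*

Some cluster has at least two members, so $\mathcal W_1(\hat\nu_n^\epsilon,\nu_0)$ is at least of order $n^{-1/4}$. With positive limiting probability, one cluster has radius of exact order $n^{-1/(4s+4)}$ in the gauge $[\cdot]$, which is the Ho–Nguyen exponent.

## 7. Summary and discussion

In the settings of Theorem 11, maximum likelihood recovers a fixed normal mixture at the parametric rate, whatever the fixed number of superfluous components. For a narrow range of variances the extra weights have exact order $n^{-1/2}$, and they shift the estimates of the true components by an explicit random amount. For a wide range in the direct model they are of smaller order, and overfitting costs no first-order efficiency. A floor on the weights forces clusters and produces the slow rates, but it also gives a simple null law for testing.

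These results are pointwise in $\nu_0$. They are therefore compatible with minimax lower bounds, in which the true components approach each other as $n$ grows. They concern global maximizers and convergence in law, and make no claim about expected loss or about the iterates of the EM algorithm.

We have not treated unequal designs, multivariate random effects, or SDEs with random $V$ when (H3) fails and there is no floor. In the last case Lemma 9 would have to be replaced by an analysis of the tails of $(U,V)$.

# Supplementary Material

## S-1. Proof of Lemma 1

The function $g_u$ is a sum of nonzero polynomials times distinct normal densities. As $\varphi\to+\infty$, the term with the largest variance, and among those the largest mean, dominates. So $g_u\not\equiv0$, which settles the direct model.

For (1.1), let $U(t)$ and $V(t)$ be the sufficient statistics up to time $t$. Under $P^0$, the process $U(\cdot)$ is a continuous local martingale with bracket $V(\cdot)$. Put
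$$N_m(t)=\int\varphi^mg_u(\varphi)\exp\{\varphi U(t)-\varphi^2V(t)/2\}\,d\varphi .$$
Itô's formula gives $dN_m=N_{m+1}\,dU$. By (H1) and Fubini's theorem, $N_0$ is a martingale. If $u(Y)=0$ almost surely, then $N_0(T)=0$, so $N_0\equiv0$.

Suppose that $N_m\equiv0$ almost surely on the event $\{V(T)>0\}$. Then its bracket $\int N_{m+1}^2dV$ vanishes there. By continuity, $N_{m+1}=0$ on the nonempty support of $dV$. On each complementary interval $V$, and hence $U$, is constant. So $N_{m+1}\equiv0$ on the same event.

By induction, $\int\varphi^mg_u(\varphi)d\varphi=N_m(0)=0$ for all $m$. The Fourier transform of $g_u$ is entire, so $g_u\equiv0$, a contradiction. ∎

## S-2. Proof of Lemma 9

Write $\mathbb G_n\psi=n^{-1/2}\sum_i\{\psi(X_i)-E\psi\}$. We use the following maximal inequality (Chernozhukov et al., 2014, Corollary 5.1). Suppose that a pointwise measurable VC-subgraph class has a bounded envelope $\Psi$, and that $\sup E\psi^2\le\varsigma^2\le E\Psi^2$. Then
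$$E\sup|\mathbb G_n\psi|\le C\big\{\varsigma\sqrt{\mathcal E}+n^{-1/2}\|\Psi\|_\infty\,\mathcal E\big\},\qquad\mathcal E=\log(e\|\Psi\|_2/\varsigma), \tag{S.1}$$
where $C$ depends only on the VC index.

Put $a=\epsilon/\sqrt n$. Split both the sum in $\Lambda_n(\epsilon)$ and the term $na=na\int\gamma_\beta$ over the two half-lines. By symmetry it suffices to treat $[0,\infty)$, where $g_0\asymp\gamma_{(\mu_*,v_*)}$.

Let $L=\mu_*+\sqrt{2v_*\log n}$. Then $ng_0\ge c$ on $[0,L]$, and with probability tending to one no observation exceeds $L$. On that event, the contribution of the half-line is at most $\mathbb G_n\psi_\beta-D(\beta)$, where, with $y=a\gamma_\beta/g_0$,
$$\psi_\beta=\sqrt n\log(1+y)1_{[0,L]},\qquad D(\beta)=n\int_0^L\{y-\log(1+y)\}g_0 .$$
The functions $\log y$ lie in a fixed four-dimensional vector space. So the $\psi_\beta$ form a VC-subgraph class with index bounded uniformly in $n$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18).

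On $[0,\infty)$ we have $\gamma_\beta/\sqrt{g_0}\asymp e^{P}$, uniformly in $\beta$. Here $P=P_\beta$ is a polynomial of degree at most two, with bounded coefficients and $P(0)=0$. For $y\ge0$, the quantity $y-\log(1+y)$ is at least $\frac12\log^2(1+y)$ and at least $\frac14\min(y^2,y)$. Using $ng_0\ge c$, we get
$$E\psi_\beta^2\le2D(\beta),\qquad\int_0^L\min(e^{2P},e^P)\,dx\le CD(\beta). \tag{S.2}$$

We now construct an envelope for the class with $D(\beta)\le K$, where $K\ge2$.

Let $m=\max_{[0,L]}P\ge0$ be attained at $x^*$. If $x^*\le1$, then $m\le C$. Otherwise $P'(0)+P'(x^*)=2m/x^*$, so $|P'|\le2m+C$ on $[0,x^*]$. Thus $P\ge m-1$ on an interval of length $1/(2m+C)$, and (S.2) gives $e^m\le CK(2m+C)$. In both cases $e^m\le CK^2$.

By (S.2), the set $\{x\in[0,L]:P(x)\ge-1\}$ has measure less than $K'$, a constant multiple of $K$. If $L>K'$, choose $x_1\in(0,K']$ with $P(x_1)<-1$. The function $P(x)/x$ is affine. Interpolating it between $x_1$ and $L$ gives
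$$P(x)\le m-\frac{x(L-x)}{K'L}\le m-\frac{\min(x,L-x)}{2K'},\qquad x_1\le x\le L .$$
For $x\le K'$ we simply use $P\le m$. Hence, whatever the value of $L$,
$$\frac{\gamma_\beta(x)}{\sqrt{g_0(x)}}\le\bar h(x):=CK^2\exp\Big\{-\frac{\min(x,L-x)}{2K'}\Big\},\qquad0\le x\le L .$$

Take $\varsigma=\sqrt{2K}$ and $\Psi=\varsigma+\sqrt n\log(1+a\bar h/\sqrt{g_0})1_{[0,L]}$. Then $E\Psi^2\le CK^5$. Since $ng_0\ge c$, we also have $\|\Psi\|_\infty\le\varsigma+C\sqrt n\log K$. By (S.1),
$$E\sup_{D(\beta)\le K}|\mathbb G_n\psi_\beta|\le C\sqrt K\log K,$$
uniformly in large $n$.

Markov's inequality bounds the probability that $\mathbb G_n\psi_\beta\ge D(\beta)$ somewhere on $\{K/2<D\le K\}$ by $C\log K/\sqrt K$. These bounds are summable over $K=2^j$. On each set $\{D\le2^j\}$ the supremum is bounded in probability. The lemma follows. ∎

## S-3. Proof of Lemma 12

Call the map $\Phi$. By Lemma 4 and homogeneity it vanishes only at the origin. Compactness of the set $\{\max_j[z_j]=1\}$ and homogeneity give the stated bound. So $\Phi$ is proper.

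We claim that its Jacobian is nonsingular when the $z_j$ are distinct. Otherwise some nonzero $P=\sum_{m=1}^{2r}\xi_mH_m$ has $\partial_\mu P=\partial_vP=0$ at every $z_j$. Then $R=\partial_\mu P$ is a nonzero combination of $H_0,\ldots,H_{2r-1}$, with a multiple zero in $\mu$ at each of these $r$ points.

We count the real zeros of $R(\cdot,v)$ as $v$ increases. This argument goes back to Sturm, and is used for normal mixtures in arXiv:2612.49006. The leading coefficient of $R(\cdot,v)$ does not depend on $v$. At a real zero $z$ of multiplicity $m$, as $t\downarrow0$, the polynomial $t^{-m}R(z+(t\mu,\pm t^2))$ converges to a nonzero multiple of $H_m(\mu,\pm1)$.

The zeros of $H_m(\cdot,-1)$ are real and simple. Those of $H_m(\cdot,1)$ are simple and lie on the imaginary axis. So, as $v$ crosses its value at $z$, the number of nearby real zeros drops by $2\lfloor m/2\rfloor$. The count never increases across a value of $v$. Thus $r$ multiple zeros require degree at least $2r$, a contradiction.

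Let $\Delta$ be the set where two of the $z_j$ coincide. Its image is closed and has Hausdorff dimension at most $2r-2$. So $O=\mathbb R^{2r}\setminus\Phi(\Delta)$ is open, dense and connected.

By the claim, the range of $\Phi$ meets $O$ in a nonempty open set. By properness this set is also closed in $O$. Hence the range contains $O$ and, being closed, equals $\mathbb R^{2r}$. ∎
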